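# Geodesic mode seeking on matrix manifolds: Critical bandwidths and convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Modes of data on a matrix manifold are commonly sought by the geodesic mean shift rule. Sasaki et al. (2022) showed that this rule ascends monotonically when all samples lie in a small ball, whereas their rules based on the Euclidean metric need no such restriction. However, a user controls the bandwidth $\sigma$, not the spread of the data. In this paper, we ask whether there is a bandwidth below which *every* mode of *every* data set is stable, and how large it is. For the Gaussian kernel such a bandwidth exists, and on symmetric spaces of nonpositive curvature the Ricci curvature determines it up to an absolute constant. For $d$ by $d$ positive definite matrices, all modes are stable when $\sigma^2d<7.33$, and unstable modes exist when $\sigma^2(d-6)\ge8$. Under a lower bound on the sectional curvature alone, we find the exact worst-case threshold. Furthermore, we prove convergence of the iterates without restricting the data. For $n$ equally weighted positive definite matrices, the rule converges from every sample when $\sigma^2\log n\le3.667\ldots$. This constant is optimal: beyond it, the iterates can be captured by an attracting cycle of period three.

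## 1 Introduction

Many data sets consist of matrices with a constraint, such as orthonormal frames, subspaces and covariance matrices. The corresponding spaces are the Stiefel manifold, the Grassmann manifold and the set $\mathrm S^+(d)$ of symmetric positive definite matrices. On these spaces, the local maxima of a density, called *modes*, serve as cluster centers and as robust estimates of location.

The standard tool for finding modes is mean shift. Its geodesic version averages the samples in a tangent space and returns to the manifold by the exponential map (Subbarao and Meer, 2009). Ashizawa et al. (2017) combined this rule with coefficients learned by direct gradient estimation.

Sasaki et al. (2022) proposed simpler rules based on the Euclidean metric and analyzed both kinds. Their guarantees differ in one respect. The Euclidean rules ascend wherever the samples are, but the geodesic rule is covered only when the whole data set fits in a ball whose size is set by the curvature. This excludes widely separated clusters.

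In this paper, we ask whether the restriction on the data can be exchanged for a restriction on the bandwidth alone. The answer is not obvious. The Gaussian kernel has unbounded support, and its weights are normalized, so distant samples can dominate a step at any bandwidth. Under negative curvature such a step can overshoot by an arbitrarily large factor. Nevertheless, the overshoot at a *mode* has a bound that does not involve the data. On a symmetric space of nonpositive curvature with Ricci curvature at least $-\rho$, every Gaussian kernel model $f$ satisfies
$$0\preceq-\operatorname{Hess}\log f\preceq(\sigma^{-2}+\rho)I\qquad\text{at every mode.}\tag{1}$$
A refinement of (1), together with matching examples, locates the bandwidth at which modes can first become unstable. On $\mathrm S^+(d)$, its square has order $1/d$, and we determine it to within ten percent for large $d$.

Furthermore, we study the whole sequence of iterates. Stability of all modes does not imply convergence. For sequences started at the samples, we find a second sharp threshold, which depends on the sample size and not on the dimension.

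**Notations:** $\mathbb M$ is a complete connected Riemannian manifold of dimension $D\ge2$. The vector $\log_X(Y)$ is the initial velocity of a minimizing geodesic from $X$ to $Y$ on $[0,1]$. If there are several, any one may be chosen. $\mathbb H^D_\kappa$ is the hyperbolic space of curvature $-\kappa$. We equip $\mathrm S^+(d)$ with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$, whose sectional curvatures lie in $[-\frac12,0]$. The operator $Z\otimes Z$ maps $V$ to $\langle Z,V\rangle Z$. Finally, we define $G$ and $t_0$ by
$$G(t):=\sqrt t\coth\sqrt t,\qquad G(0):=1,\qquad G(t_0)=2,$$
so that $t_0=3.6672\ldots$.

## 2 Problem setup and related work

**Problem setup:** We are given samples $X_1,\dots,X_n\in\mathbb M$ and nonnegative coefficients $a_i$. After discarding zero terms and rescaling, we assume $a_i>0$ and $\sum_ia_i=1$. With a kernel profile $\varphi$ and $\phi:=-\varphi'$, the model is
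$$f(X):=\sum_{i=1}^na_i\varphi\left(\frac{\operatorname{dist}^2(X,X_i)}{\sigma^2}\right).$$
At a point $X$, write $Z_i:=\log_X(X_i)$ and
$$W:=\sum_ia_i\phi(\|Z_i\|^2/\sigma^2),\qquad w_i:=\frac{a_i\phi(\|Z_i\|^2/\sigma^2)}{W},\qquad m(X):=\sum_iw_iZ_i.$$
The geodesic rule is
$$X(\tau+1)=T(X(\tau)),\qquad T(X):=\exp_X(m(X)).\tag{2}$$
This is rule (7) of Sasaki et al. (2022), and their monotonic ascending property amounts to $f(X(\tau+1))\ge f(X(\tau))$. The *Gaussian kernel* is $\varphi(t)=e^{-t/2}$.

Equal coefficients give kernel density estimation. *Learned coefficients* are obtained, before rescaling, by minimizing
$$\frac1n\sum_{k=1}^n\left[\|g(X_k)\|^2+2\operatorname{div}g(X_k)\right]+\nu\|a\|^2\quad\text{over }a\ge0,\tag{3}$$
where $g:=Wm$ is the gradient model and $\nu>0$.

**Related work:** In Euclidean space, mean shift ascends at every bandwidth when $\varphi$ is convex (Comaniciu and Meer, 2002). For the Gaussian kernel, its Jacobian at a mode is a rescaled covariance matrix with eigenvalues in $[0,1]$ (Carreira-Perpiñán, 2007), so there is no critical bandwidth. Yamasaki and Tanaka (2024) proved convergence of the iterates by the Łojasiewicz inequality, a method developed for descent algorithms by Absil et al. (2005). We use all three ideas.

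When $\sigma=\infty$, rule (2) is gradient descent with unit step for the Fréchet mean. Afsari et al. (2013) gave convergence conditions in terms of the radius of the data, and these underlie the result of Sasaki et al. (2022). Bini and Iannazzo (2013) linearized the iteration on $\mathrm S^+(d)$ and chose its step from condition numbers of the data. Overshooting is therefore a known phenomenon, but these remedies depend on the data.

The closest recent work is Balasubramanian and Shi (2026). For the Epanechnikov kernel with radius below the injectivity radius, they prove ascent and local convergence under a Hessian bound along the step, which permits the unit step at small radii. Compact support removes distant samples from that argument. They also find a Ricci threshold of a different kind, at which a volume correction destroys an isolated mode under positive curvature. Pratihar et al. (2025) study a different, blurring update in hyperbolic space. To our knowledge, critical bandwidths for (2) have not been determined before.

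## 3 Stability of modes

This section uses the Gaussian kernel, for which $m=\sigma^2\operatorname{grad}\log f$.

**Brief preparation:** At a mode $X$, let $H_i$ be the Hessian of $\frac12\operatorname{dist}^2(\cdot,X_i)$, and define
$$H:=\sum_iw_iH_i,\qquad C:=\sum_iw_i\,Z_i\otimes Z_i,\qquad B:=H-C/\sigma^2.$$
We call $\lambda_{\max}(B)$ the *gain* of the mode. The mode is *stable* if its gain is less than two, and *unstable* if its gain exceeds two. The following proposition justifies these terms.

**Proposition 1.** *Let $X$ be a mode of $f$.*

*(a) $f$ is smooth near $X$, $B=-\sigma^2\operatorname{Hess}\log f(X)\succeq0$, and $\mathrm dT_X=I-B$.*

*(b) If $X$ is stable, then (2) ascends monotonically near $X$. If $X$ is also an isolated critical point, every sequence started sufficiently near $X$ converges to it.*

*(c) If $X$ is unstable, then (2) decreases $f$ at points arbitrarily near $X$, and almost every sequence started in a sufficiently small ball about $X$ leaves that ball.*

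The proof is given in Section B. Let $\Lambda(\sigma)$ be the supremum of the gain over all sample sizes, samples, coefficients and modes. We call $\sigma$ *safe* if $\Lambda(\sigma)<2$, and *unsafe* if $\Lambda(\sigma)>2$.

### 3.1 Stability on symmetric spaces

For $x\ge0$, let $h(x)$ be the unique positive solution of $h=G(xh)$.

**Theorem 1.** *Let $\mathbb M$ be a simply connected symmetric space of nonpositive curvature, and let $-\rho$ be the smallest eigenvalue of its Ricci tensor. Then, for all $\sigma>0$,*
$$\frac{2}{9\pi}\sigma^2\rho\le\Lambda(\sigma)\le h(\sigma^2\rho)\le1+\sigma^2\rho.$$
*In particular, $\sigma$ is safe if $\sigma^2\rho<t_0/2=1.83\ldots$, and unsafe if $\sigma^2\rho>9\pi$.*

The proof is given in Section C. The upper bound, which implies (1), combines two inequalities. Curvature can make $H$ large only if the covariance $C$ is large, and $H$ grows at most like the square root of $C$. On the other hand, a mode must satisfy $C\preceq\sigma^2H$. Together these bound both operators. The restriction to modes is essential: at the midpoint of two equally weighted samples at distance $2L$ in $\mathbb H^2_1$, the operator $B$ has the eigenvalue $L\coth L$ at every bandwidth.

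Theorem 1 also gives a step size that does not depend on the data. Replacing $m$ by $\alpha m$ in (2) replaces the Jacobian by $I-\alpha B$. Thus $\alpha=1/(1+\sigma^2\rho)$ makes every mode stable at every bandwidth. By the lower bound, no step larger than $9\pi/(\sigma^2\rho)$ does so.

### 3.2 Stability on $\mathrm S^+(d)$

Here $\rho=d/4$, and the gap between the two constants can be nearly closed.

**Theorem 2.** *Let $\mathbb M=\mathrm S^+(d)$ with $d\ge2$.*

*(a) If $\sigma^2d<2t_0=7.33\ldots$, then $\sigma$ is safe.*

*(b) If $\sigma^2(d-6)\ge8$, then $\sigma$ is unsafe. An unstable mode occurs with equal coefficients for a nonempty open set of data sets.*

*(c) If $\sigma^2(d-1)>18$, there is a data set with equal coefficients whose unique global mode is unstable. For $d\ge6$, the coefficients learned from this data set by (3) are equal and positive for every $\nu>0$.*

The proof is given in Section D. Theorem 2 separates the two rules that Sasaki et al. (2022) consider on $\mathrm S^+(d)$. Their Euclidean rule ascends at every bandwidth. The geodesic rule can be repelled by the global mode, with learned coefficients, at bandwidths of order $d^{-1/2}$.

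### 3.3 Stability on $\mathbb M$

Next, we drop the symmetry and find the exact worst case under a sectional curvature bound.

**Theorem 3.** *Suppose that the sectional curvatures of $\mathbb M$ are at least $-\kappa$, where $\kappa>0$. Then $\sigma$ is safe if*
$$\kappa\sigma^2(2D-3)<t_0.$$
*On $\mathbb H^D_\kappa$, it is unsafe if $\kappa\sigma^2(2D-3)>t_0$. Moreover, for $D\ge3$ we have $\Lambda(\sigma)\le G(t_*)$, with equality on $\mathbb H^D_\kappa$, where $t_*$ is the unique positive solution of*
$$t_*=\kappa\sigma^2\{1+(D-2)G(t_*)\}.\tag{4}$$

The proof is given in Section E. On $\mathbb H^D_\kappa$ we have $\rho=(D-1)\kappa$. If $\sigma^2\rho=x$ is fixed and $D\to\infty$, then (4) gives $G(t_*)\to h(x)$. Hence the function $h$ and the constant $t_0/2$ in Theorem 1 cannot be improved.

Theorem 3 applies, for instance, to the Stiefel manifold with the Euclidean metric, where $\kappa=1/2$ (Zimmermann and Stoye, 2025). On $\mathrm S^+(d)$ it only certifies $\sigma^2$ of order $d^{-2}$, so Theorem 1 gains a factor of order $d$.

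## 4 Convergence analysis

This section follows the iterates from their initial point, which need not be near a mode.

### 4.1 Convergence with monotonic ascending on $\mathbb M$

**Theorem 4.** *Assume that (A1) the sectional curvatures of $\mathbb M$ are at least $-\kappa$, where $\kappa>0$, (A2) $\varphi$ is nonnegative, convex and nonincreasing on $[0,\infty)$, with finite right derivative $-\phi$, and (A3) the initial point satisfies*
$$f(X(0))>\varphi\left(\frac{t_0}{\kappa\sigma^2}\right).$$
*Then (2) is defined at every step, and there is $c>0$ such that*
$$f(X(\tau+1))-f(X(\tau))\ge c\|m(X(\tau))\|^2\qquad(\tau=0,1,\dots).\tag{5}$$
*If in addition (A4) the metric and $\varphi$ are real analytic, then $X(\tau)$ converges to a point at which $m=0$ for some choice of the logarithms.*

The proof is given in Section F. The theorem involves neither the injectivity radius nor the diameter of the data, and it does not require finitely many critical points. As in Euclidean space, the limit may be a critical point other than a mode. All the matrix manifolds named above have analytic metrics. Three cases of (A3) are useful.

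- Under nonnegative curvature, as on the Grassmann and oblique manifolds, $\kappa$ can be arbitrarily small. The Gaussian rule then converges from every point at every bandwidth.
- If $\varphi$ vanishes on $[1,\infty)$ and $\kappa\sigma^2\le t_0$, the rule ascends from every point where $f>0$.
- For the Gaussian kernel with equal coefficients and $n\ge2$, we have $f(X_j)>1/n$. Hence the rule converges from every sample when
$$2\kappa\sigma^2\log n\le t_0.\tag{6}$$

For comparison, the ball condition of Sasaki et al. (2022, Theorem 3) forces every sample to be within $2/\sqrt\kappa$ of $X(0)$. Condition (6) allows the samples to be anywhere.

### 4.2 Periodic orbits on $\mathrm S^+(d)$ and $\mathbb H^D_\kappa$

The following theorem shows that the constant in (6) is optimal.

**Theorem 5.** *Let $\mathbb M$ be $\mathbb H^D_\kappa$, or $\mathrm S^+(d)$ with $d\ge2$ and $\kappa=1/2$. Use the Gaussian kernel with equal coefficients. Fix $\gamma>t_0$ and let $2\kappa\sigma^2\log n=\gamma$. For all sufficiently large $n$, there is a nonempty open set of data sets in $\mathbb M^n$ for which the sequence started at $X_1$ converges to an attracting periodic orbit of period three.*

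The proof is given in Section G. Since $\sigma\to0$ here, these bandwidths are eventually safe, so the cycle occurs although every mode is stable. The iterate overshoots twice across the segment joining two heavy clusters, and is then pulled back by the isolated sample from which it started.

## 5 Numerical illustration

The table evaluates our thresholds for $\sigma$ at the matrix sizes in the experiments of Sasaki et al. (2022). The entries are rounded values of the formulas above, not simulation results.

| $d$ | Safe below (Theorem 3) | Safe below (Theorem 2) | Unsafe above (Theorem 2) |
|---|---|---|---|
| 3 | 0.903 | 1.564 | 3.000 |
| 7 | 0.372 | 1.024 | 1.732 |
| 59 | 0.046 | 0.353 | 0.389 |

For every $d$, the threshold (6) is $0.832$ when $n=200$ and $0.768$ when $n=500$. The two kinds of guarantee are complementary. The table concerns all modes and all coefficients, while (6) concerns sequences started at equally weighted samples.

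## 6 Conclusion

This paper showed that the restriction on the data in geodesic mode seeking can be replaced by a restriction on the bandwidth. Stability of all modes is governed by the Ricci curvature on symmetric spaces of nonpositive curvature, and by $(2D-3)\kappa$ in the general worst case. Convergence from all equally weighted samples is governed by $\kappa\log n$. We have not determined the exact critical value of $\sigma^2d$ on $\mathrm S^+(d)$ as $d\to\infty$, which lies between $7.33$ and $8$.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2), 2005.

B. Afsari, R. Tron, and R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM Journal on Control and Optimization*, 51(3), 2013.

M. Ashizawa, H. Sasaki, T. Sakai, and M. Sugiyama. Least-squares log-density gradient clustering for Riemannian manifolds. In *AISTATS*, 2017.

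K. Balasubramanian and Z. Shi. Intrinsic associative memory on Riemannian manifolds: Curvature, capacity, and emergent modes. *arXiv:2609.35948*, 2026.

R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

D. A. Bini and B. Iannazzo. Computing the Karcher mean of symmetric positive definite matrices. *Linear Algebra and its Applications*, 438(4), 2013.

M. Á. Carreira-Perpiñán. Gaussian mean-shift is an EM algorithm. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(5), 2007.

J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

D. Comaniciu and P. Meer. Mean shift: A robust approach toward feature space analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24(5), 2002.

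D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Inventiones Mathematicae*, 146, 2001.

S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

H. Karcher. Riemannian center of mass and mollifier smoothing. *Communications on Pure and Applied Mathematics*, 30(5), 1977.

A. Pratihar, A. Seal, S. Das, and I. Chattopadhyay. Hyperbolic Gaussian blurring mean shift: A statistical mode-seeking framework for clustering in curved spaces. *arXiv:2512.11448*, 2025.

H. Sasaki, J. Hirayama, and T. Kanamori. Mode estimation on matrix manifolds: Convergence and robustness. In *AISTATS*, 2022.

R. Subbarao and P. Meer. Nonlinear mean shift over Riemannian manifolds. *International Journal of Computer Vision*, 84(1), 2009.

R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 46, 2024.

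R. Zimmermann and J. Stoye. High curvature means low rank: On the sectional curvature of Grassmann and Stiefel manifolds and the underlying matrix trace inequalities. *SIAM Journal on Matrix Analysis and Applications*, 46, 2025.

---

# Supplementary Material

## A Useful lemmas

We use four known facts. In (F1) and (F2), the sectional curvatures are at least $-\kappa$. Throughout, $Z=\log_X(Y)$ and $q=\frac12\operatorname{dist}^2(\cdot,Y)$.

**(F1)** Off the cut locus of $Y$, the Hessian of $q$ at $X$ has eigenvalue one along $Z$. Its other eigenvalues are at most $G(\kappa\|Z\|^2)$, with equality on $\mathbb H^D_\kappa$ (Karcher, 1977).

**(F2)** Identify $T_X\mathbb M$ isometrically with a tangent space $T_o\mathbb H^D_\kappa$. Then $\operatorname{dist}(\exp_XV,Y)\le\operatorname{dist}(\exp_oV,\exp_oZ)$ for every $V$. This is Toponogov's hinge theorem, in which only the side $Z$ must be minimizing (Cheeger and Ebin, 1975, Theorem 2.2).

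**(F3)** If $X$ is in the cut locus of $Y$, then $\{q(\exp_XV)+q(\exp_X(-V))-2q(X)\}/\|V\|^2$ is unbounded below as $V\to0$ (Cordero-Erausquin et al., 2001, Proposition 2.5).

**(F4)** On the spaces of Theorem 1, put $R_ZV:=-R(V,Z)Z$, where $R$ is the curvature tensor. Then
$$R_Z\succeq0,\quad\langle V,R_ZV\rangle=\langle Z,R_VZ\rangle,\quad\operatorname{tr}R_V=-\operatorname{Ric}(V,V),\quad\operatorname{Hess}q(X)=G(R_Z).$$
The last identity holds because the Jacobi equation $J''=R_ZJ$ has constant coefficients in a parallel frame, so $J(1)=0$ gives $J'(0)=-G(R_Z)J(0)$.

**Lemma 1.** *$G$ is increasing and concave, $\sqrt t\le G(t)\le\sqrt{1+t}$, and $2tG'(t)\le G(t)$.*

*Proof.* The first claim follows from $G(t)=1+2\sum_{k\ge1}t/(t+k^2\pi^2)$. The second follows from $G(t)^2=t+t/\sinh^2\sqrt t$. The third holds because $G(t)/\sqrt t=\coth\sqrt t$ is decreasing. □

In particular, $G(t)/t$ decreases strictly from infinity to zero. Hence $h(x)$ and $t_*$ are well defined, and $\eta\le G(x\eta)$ holds for $\eta>0$ exactly when $\eta\le h(x)$.

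**Lemma 2.** *Let $o$ be a point of a space as in Theorem 1, and put $b(Z):=G(R_Z)-Z\otimes Z/\sigma^2$. Let $Z\in T_o\mathbb M$ be a random vector with finite second moment such that $\mathbb E\,b(Z)\succ0$. Then some finite model has a mode at $o$ with $B=\mathbb E\,b(Z)$. If its gain exceeds two, an unstable mode occurs with equal coefficients for a nonempty open set of data sets.*

*Proof.* In finite dimension, an expectation lies in the convex hull of the range. Thus $\mathbb E\,b(Z)=\sum_iw_ib(Z_i)$ is a finite convex combination. Since $b$ is even, we may split each term equally between $Z_i$ and $-Z_i$. Take $X_i=\exp_oZ_i$ and $a_i\propto w_ie^{\|Z_i\|^2/2\sigma^2}$. Then $m(o)=0$, and (7) below gives $-\sigma^2\operatorname{Hess}\log f(o)=\mathbb E\,b(Z)\succ0$.

For the last claim, approximate the $a_i$ by rationals that are equal within each pair, and repeat the samples accordingly. The mode remains nondegenerate and unstable. By the implicit function theorem, it persists when the samples are perturbed. □

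## B Proof of Proposition 1

*Proof.* (a) Let $q_i=\frac12\operatorname{dist}^2(\cdot,X_i)$, and let $\delta_i(V)$ be the numerator in (F3) for $q_i$. By (F2), applied in a form local to the geodesic if the curvature has no global lower bound, $q_i$ has a smooth upper support function at $X$. Hence $\delta_i(V)\le K\|V\|^2$ for small $V$ and some $K$. With the weights taken at $X$, Jensen's inequality gives
$$\sigma^2\log\frac{f(Y)}{f(X)}\ge-\sum_iw_i\{q_i(Y)-q_i(X)\}.$$
At a mode, therefore, $\sum_iw_i\delta_i(V)\ge0$ for small $V$. Each ratio $\delta_i(V)/\|V\|^2$ is then bounded below. By (F3), $X$ lies in the cut locus of no sample, so $f$ is smooth near $X$. Differentiation gives
$$\operatorname{grad}w_i=\frac{w_i(Z_i-m)}{\sigma^2},\qquad\nabla m=\sigma^2\operatorname{Hess}\log f=-H+\frac{C-m\otimes m}{\sigma^2}.\tag{7}$$
Since $m(X)=0$, the remaining claims follow.

(b) Near $X$, we have $-\sigma^2\operatorname{Hess}\log f\preceq(2-2c)I$ for some $c>0$. For $Y$ near $X$, Taylor's formula along the step gives
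$$\sigma^2\{\log f(T(Y))-\log f(Y)\}\ge c\|m(Y)\|^2.$$
If $X$ is an isolated critical point, it is a strict maximum on a small closed ball $U$ containing no other critical point. The sets $U_\epsilon=\{Y\in U:f(Y)\ge f(X)-\epsilon\}$ shrink to $X$. For small $\epsilon$, continuity gives $T(U_\epsilon)\subset U$, and ascent then gives $T(U_\epsilon)\subset U_\epsilon$. Along a sequence in $U_\epsilon$ we have $m\to0$, so its only accumulation point is $X$.

(c) Let $V$ be a unit eigenvector of $B$ with eigenvalue $\lambda>2$. One step from $\exp_X(sV)$ changes $\sigma^2\log f$ by $-\frac\lambda2\{(1-\lambda)^2-1\}s^2+o(s^2)$, which is negative for small $s\ne0$.

In normal coordinates, let $E$ be the span of the eigenvectors of $I-B$ with eigenvalues less than $-1$. These eigenvalues are at most $-1-\delta$ for some $\delta>0$, and the others lie in $[-1,1]$. On a small closed ball, $T-(I-B)$ is $\epsilon$-Lipschitz with $4\epsilon<\delta$. Suppose that the difference $\Delta$ of two points in the ball satisfies $\|\Delta_E\|\ge\|\Delta_{E^\perp}\|$. The difference $\Delta'$ of their images then satisfies
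$$\|\Delta'_E\|\ge(1+\delta-2\epsilon)\|\Delta_E\|\ge(1+2\epsilon)\|\Delta_E\|\ge\|\Delta'_{E^\perp}\|.$$
So a nonzero such difference grows geometrically while both sequences stay in the ball. Each translate of $E$ therefore contains at most one point whose sequence never leaves. These points form a null set by Fubini's theorem. □

## C Proof of Theorem 1

### C.1 Upper bound

*Proof.* At a mode, let $\eta=\lambda_{\max}(H)$, with unit eigenvector $V$. Proposition 1(a) gives $C\preceq\sigma^2H\preceq\sigma^2\eta I$. We apply Jensen's inequality to the concave function $G$, jointly over the weights and the spectral decompositions of the $R_{Z_i}$. By (F4),
$$\eta=\sum_iw_i\langle V,G(R_{Z_i})V\rangle\le G\Big(\sum_iw_i\langle Z_i,R_VZ_i\rangle\Big)=G(\operatorname{tr}(R_VC))\le G(\sigma^2\rho\,\eta).$$
The last step uses $R_V\succeq0$ and $\operatorname{tr}R_V\le\rho$. Hence $\eta\le h(\sigma^2\rho)$. Since $B\preceq H$, the gain obeys the same bound.

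By Lemma 1 and $h\ge1$, we have $h^2\le1+xh\le(1+x)h$, so $h(x)\le1+x$. Finally, $h(x)<2$ is equivalent to $G(2x)<2$, that is, to $x<t_0/2$. □

### C.2 Lower bound

*Proof.* We may assume $\rho>0$. Choose an irreducible factor of $\mathbb M$ with Ricci curvature $-\rho$. Let $\mathfrak p$ be its tangent space at $o$, of dimension $N$, and let $\mathfrak a\subset\mathfrak p$ be a maximal flat subspace. List its positive restricted roots with multiplicity as $\alpha_1,\dots,\alpha_p$. We use the following standard facts (Helgason, 1978).

- The isotropy group acts irreducibly on $\mathfrak p$.
- For $Z\in\mathfrak a$, the eigenvalues of $R_Z$ on $\mathfrak p$ are the $\alpha_j(Z)^2$ and $\dim\mathfrak a$ zeros. Also $p\ge\dim\mathfrak a$, so $p\ge N/2$.
- The root system is irreducible, so all root lengths lie in an interval $[\ell,2\ell]$.

Put $S_1=\sum_j\|\alpha_j\|$ and $S_2=\sum_j\|\alpha_j\|^2$. Summing $\|\alpha_j\|^2+2\ell^2\le3\ell\|\alpha_j\|$ gives
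$$3\ell S_1\ge S_2+2\ell^2p\ge2\ell\sqrt{2pS_2},\qquad\text{so}\qquad S_1^2\ge\tfrac49NS_2.$$

Let $Z$ be $s$ times a standard normal vector in $\mathfrak a$, rotated by an independent Haar element of the isotropy group. Then $\mathbb E\,b(Z)$ is the identity on $\mathfrak p^\perp$, and by irreducibility it is a scalar $\beta$ on $\mathfrak p$. We have $\rho\,\mathbb E\|Z\|^2=\mathbb E\operatorname{tr}R_Z=s^2S_2$. Taking the trace on $\mathfrak p$ and using $G(t)\ge\sqrt t$, we obtain
$$N\beta\ge\sqrt{2/\pi}\,sS_1-\frac{s^2S_2}{\sigma^2\rho}.$$
The best choice of $s$ gives $\beta\ge\sigma^2\rho S_1^2/(2\pi NS_2)\ge2\sigma^2\rho/(9\pi)$. Lemma 2 completes the proof. □

## D Proof of Theorem 2

At the identity of $\mathrm S^+(d)$, we have $R_ZV=\frac14[Z,[Z,V]]$. Suppose that $Z$ has eigenvalues $z_p$ and orthonormal eigenvectors $u_p$. Then $R_Z$ has the orthogonal eigenbasis $u_pu_q^\top+u_qu_p^\top$, $p\le q$, with eigenvalues $(z_p-z_q)^2/4$. Thus $\operatorname{tr}R_Z=\frac14\{d\|Z\|_{\mathrm F}^2-(\operatorname{tr}Z)^2\}$ and $\rho=d/4$. Part (a) follows from Theorem 1.

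### D.1 Proof of (b)

*Proof.* The hypothesis forces $d\ge7$. Put $k=3\lfloor d/6\rfloor$, so that $k\ge3$ and $\sigma^2(2k-1)\ge8$. We construct a random symmetric matrix $Z$ of size $2k$ and pad it with zeros. The operator $b(Z)$ preserves the symmetric matrices supported on this block, and $b(Z)\succeq I$ on their orthogonal complement. Hence we may assume $d=2k$.

Let $r=1.92$, so that $2<G(r^2)<2.01$. Let $A$ be diagonal of size $k$, with the entries $-2.35$, $0$ and $2.35$ each repeated $k/3$ times. Then $\operatorname{tr}A=0$ and $\|A\|_{\mathrm F}^2\le kr^2$. Put
$$Z_0=\begin{pmatrix}A&rI\\rI&A\end{pmatrix},\qquad V=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Direct computation gives $R_{Z_0}V=r^2V$ and $\langle Z_0,V\rangle=\langle Z_0,I\rangle=0$.

Let $Z$ be the conjugate of $Z_0$ by a Haar element of the group generated by $O(k)\times O(k)$ and the exchange of the two blocks. Under this group, the symmetric matrices split into four inequivalent irreducible subspaces:

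- the lines $\mathbb RI$ and $\mathbb RV$;
- the space $\mathcal V_1$ of matrices with zero diagonal blocks;
- the space $\mathcal V_2$ of block diagonal matrices with traceless blocks.

So $\mathbb E\,b(Z)$ is a scalar on each. The first two scalars are $1$ and $G(r^2)>2$. By Lemma 2, it remains to show that the compressions of $b(Z_0)$ to $\mathcal V_1$ and $\mathcal V_2$ have positive traces.

The eigenvalues of $Z_0$ are $A_{jj}\pm r$, with eigenvectors $(e_j,\pm e_j)/\sqrt2$. Let $\bar\eta$ be the average of $G(y^2)$, where $y=|z_p-z_q|/2$, over all ordered pairs $(p,q)$. The values are as follows.

| $y$ | 0 | 1.175 | 2.35 | 1.92 | 3.095 | 0.745 | 4.27 | 0.43 |
|---|---|---|---|---|---|---|---|---|
| $18\times$ frequency | 3 | 4 | 2 | 3 | 2 | 2 | 1 | 1 |
| lower bound for $y\coth y$ | 1 | 1.42 | 2.39 | 2.00 | 3.10 | 1.17 | 4.27 | 1.06 |

Hence $\bar\eta\ge33.33/18>1.85$, and $\operatorname{tr}G(R_{Z_0})=2k^2\bar\eta+k$.

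Let $\mathcal J$ be conjugation by $V$. The matrix $V$ exchanges $(e_j,e_j)$ and $(e_j,-e_j)$. So $\mathcal J$ permutes the eigenbasis of $R_{Z_0}$ and fixes exactly $k$ of its elements, each with eigenvalue $r^2$. Thus $\operatorname{tr}(\mathcal JG(R_{Z_0}))=kG(r^2)$. The projection onto $\mathcal V_1$ is $(I-\mathcal J)/2$, so the traces of $G(R_{Z_0})$ on $\mathcal V_1$ and $\mathcal V_2$ are
$$k^2\bar\eta-\tfrac k2\{G(r^2)-1\}\qquad\text{and}\qquad k^2\bar\eta+\left(\tfrac k2-1\right)\{G(r^2)+1\}.$$
Both are at least $0.925k(2k-1)\ge7.4k/\sigma^2$. The traces of $Z_0\otimes Z_0/\sigma^2$ on these subspaces are $2kr^2/\sigma^2$ and $2\|A\|_{\mathrm F}^2/\sigma^2$. Both are at most $7.3728k/\sigma^2$, which proves the claim. □

### D.2 Proof of (c)

*Proof.* Take the $2^{d-1}$ samples $e^Z$, where $Z=e_1z^\top+ze_1^\top$, $z_1=0$, and $z_j=\pm3/\sqrt{d-1}$ for $j\ge2$. Let $\mathbb E$ denote the average over the signs. All these matrices $Z$ satisfy $\|Z\|_{\mathrm F}^2=18$.

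We use $\operatorname{dist}(e^U,e^Z)\ge\|U-Z\|_{\mathrm F}$ (Bhatia, 2007, Chapter 6) and $\cosh x\le e^{x^2/2}$. For symmetric $U$, they give
$$\frac{f(e^U)}{f(I)}\le e^{-\|U\|_{\mathrm F}^2/2\sigma^2}\,\mathbb Ee^{\langle U,Z\rangle/\sigma^2}\le\exp\left\{-\frac{\|U\|_{\mathrm F}^2}{2\sigma^2}\left(1-\frac{18}{(d-1)\sigma^2}\right)\right\}.$$
Thus $I$ is the unique global mode.

The unit vector $V=e_1e_1^\top$ is orthogonal to every $Z$. It is the sum of the two matrices $\frac12(e_1e_1^\top\pm zz^\top/9)$. Each has squared norm $\frac12$, and they are eigenvectors of $R_Z$ with eigenvalues $0$ and $9$. Hence $\langle V,BV\rangle=(1+3\coth3)/2>2$.

The objective (3) is strictly convex. Conjugations by diagonal sign matrices are isometries that permute the samples transitively. So the unique minimizer has equal entries. By (F4),
$$\operatorname{div}\left(e^{-\|Z_i\|^2/2\sigma^2}Z_i\right)=e^{-\|Z_i\|^2/2\sigma^2}\left(\frac{\|Z_i\|^2}{\sigma^2}-\operatorname{tr}G(R_{Z_i})\right).$$
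At any sample, the triangle inequality gives $\|Z_i\|^2/\sigma^2\le72/\sigma^2<4(d-1)$. For $d\ge6$, this is at most $d(d+1)/2\le\operatorname{tr}G(R_{Z_i})$. Every coefficient of the linear term of (3) is therefore negative, and the minimizer is nonzero. □

## E Proof of Theorem 3

*Proof.* At a mode with gain $\lambda$, put $t=\kappa\sum_iw_i\|Z_i\|^2$ and define the concave function
$$\psi(u):=1+(D-1)G(u)-\frac{u}{\kappa\sigma^2}.$$
We use (F1) and Jensen's inequality twice. From $B\preceq H$ we get $\lambda\le G(t)$. From $B\succeq0$ we get $\lambda\le\operatorname{tr}B\le\psi(t)$.

By (4) and Lemma 1, $\psi(t_*)=G(t_*)$ and
$$t_*\psi'(t_*)\le\frac{D-1}2G(t_*)-1-(D-2)G(t_*)=\frac{3-D}2G(t_*)-1.$$
Suppose that $D\ge3$ or $G(t_*)\le2$. Then $\psi'(t_*)\le0$, so $\psi$ is nonincreasing on $[t_*,\infty)$. Using the first bound when $t\le t_*$ and the second when $t>t_*$, we obtain $\lambda\le G(t_*)$.

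Conversely, on $\mathbb H^D_\kappa$, fix a unit vector $V$ and $0<u<t_*$. Let $Z$ be uniform on the sphere of radius $\sqrt{u/\kappa}$ in $V^\perp$. Then $\mathbb E\,b(Z)$ has eigenvalue $G(u)$ on $V$, and on $V^\perp$ it is the scalar
$$\frac1{D-1}\left\{1+(D-2)G(u)-\frac u{\kappa\sigma^2}\right\}>0.$$
Lemma 2 and $u\to t_*$ give $\Lambda(\sigma)\ge G(t_*)$.

Finally, $\{1+(D-2)G(u)\}/u$ is strictly decreasing and equals $(2D-3)/t_0$ at $u=t_0$. Hence $G(t_*)-2$ has the sign of $\kappa\sigma^2(2D-3)-t_0$. □

## F Proof of Theorem 4

### F.1 Useful lemma

The following lemma replaces the radius of the data, used by Afsari et al. (2013), with a weighted second moment.

**Lemma 3.** *Under (A1), let $w_i$ be probability weights, $Z_i=\log_X(X_i)$ and $m=\sum_iw_iZ_i$. If $\beta:=G(\kappa\sum_iw_i\|Z_i\|^2)<2$, then*
$$\sum_iw_i\operatorname{dist}^2(\exp_Xm,X_i)\le\sum_iw_i\|Z_i\|^2-(2-\beta)\|m\|^2.$$

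*Proof.* By (F2), it suffices to work in $\mathbb H^D_\kappa$. Assume $m\ne0$, and put $Q(s)=\sum_iw_i\operatorname{dist}^2(\exp_X(sm),X_i)$. Then $Q'(0)=-2\|m\|^2$. By (F1) and concavity of $G$,
$$Q''(s)\le2\|m\|^2G(\kappa Q(s)).$$
Let $s_1\in(0,1]$ be maximal such that $Q\le Q(0)$ on $[0,s_1]$. On this interval $Q''\le2\beta\|m\|^2$, so
$$Q(s_1)\le Q(0)-s_1(2-\beta s_1)\|m\|^2<Q(0).$$
Maximality forces $s_1=1$, which gives the claim. □

### F.2 Main proof

*Proof.* By (A3) and continuity, there is $\bar u>0$ with $\kappa\sigma^2\bar u<t_0$ and $\delta:=f(X(0))-\varphi(\bar u)>0$. Let $S=\{X:f(X)\ge f(X(0))\}$. For $X\in S$, put $u_i=\|Z_i\|^2/\sigma^2$. Convexity gives $\phi(u_i)(\bar u-u_i)\ge\varphi(u_i)-\varphi(\bar u)$, and hence
$$\sum_ia_i\phi(u_i)(\bar u-u_i)\ge\delta.$$
It follows that $W\ge\delta/\bar u$ and $\sum_iw_iu_i<\bar u$. In particular, $X$ is within $\sigma\sqrt{\bar u}$ of some sample, so $S$ is compact. By convexity again and Lemma 3,
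$$f(T(X))-f(X)\ge\frac W{\sigma^2}\sum_iw_i\left\{\|Z_i\|^2-\operatorname{dist}^2(T(X),X_i)\right\}\ge\frac{\delta\{2-G(\kappa\sigma^2\bar u)\}}{\sigma^2\bar u}\|m\|^2.$$
Thus $S$ is invariant and (5) holds.

Next, assume (A4), and let $f_\infty=\lim_\tau f(X(\tau))$. Since $f$ need not be smooth on the cut loci, we lift it. Let $L$ bound the distances from $S$ to the samples, and define
$$\mathcal S:=\{(X,Z_1,\dots,Z_n):Z_i\in T_X\mathbb M,\ \exp_XZ_i=X_i,\ \|Z_i\|^2\le L^2\}.$$
This set is compact and semianalytic. By the uniformization theorem, a closed subanalytic set is the image of an analytic manifold under a proper analytic map (Bierstone and Milman, 1988, Theorem 0.1). So $\mathcal S$ is the image of a compact analytic manifold $\mathcal N$, on which we fix a metric.

Regard $F=\sum_ia_i\varphi(\|Z_i\|^2/\sigma^2)$ and $g=\sum_ia_i\phi(\|Z_i\|^2/\sigma^2)Z_i$ as analytic maps on $\mathcal N$. The first variation formula holds for all geodesics, minimizing or not, and gives $\mathrm d\|Z_i\|^2=-2\langle Z_i,\mathrm dX\rangle$. Hence $\mathrm dF=2\sigma^{-2}\langle g,\mathrm dX\rangle$, and $\|\mathrm dF\|\le K_1\|g\|$ by compactness.

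We apply the Łojasiewicz gradient inequality (see Absil et al., 2005) on a finite cover of $\{F=f_\infty\}$. It gives $\theta\in(0,1)$ and $K_2$ such that $|F-f_\infty|^\theta\le K_2\|\mathrm dF\|$ whenever $|F-f_\infty|$ is small. Each iterate, together with its chosen logarithms, has a preimage in $\mathcal N$, at which $F=f$ and $\|g\|\le\phi(0)\|m\|$. Therefore $e_\tau:=f_\infty-f(X(\tau))$ satisfies $e_\tau^\theta\le K\|m(X(\tau))\|$ for some $K$ and all large $\tau$.

If some $e_\tau$ is zero, (5) shows that the sequence is constant from then on. Otherwise, concavity of $e\mapsto e^{1-\theta}$ and (5) give, for large $\tau$,
$$e_\tau^{1-\theta}-e_{\tau+1}^{1-\theta}\ge(1-\theta)e_\tau^{-\theta}c\|m(X(\tau))\|^2\ge\frac{(1-\theta)c}K\|m(X(\tau))\|.$$
The step lengths are summable, so $X(\tau)$ converges. Along a subsequence, the $Z_i$ converge to logarithms at the limit, and $m=0$ for this choice. □

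## G Proof of Theorem 5

*Proof.* Both spaces contain a totally geodesic copy of $\mathbb H^2_\kappa$. In $\mathrm S^+(d)$, it consists of the matrices $\operatorname{diag}(S,I_{d-2})$ with $S\in\mathrm S^+(2)$ and $\det S=1$. After rescaling the metric and $\sigma$, we may take $\kappa=1$, so that $n=e^{\gamma/2\sigma^2}$.

We first choose the geometry, independently of $n$. Fix $L$ with $t_0<L^2<\gamma$, and put $\mu=G(L^2)-1>1$. In the plane, let $P(z)$ be a unit speed geodesic. Let $Y_\pm$ be the points at distance $L$ from $P(0)$ on the perpendicular geodesic. By symmetry and (F1),
$$Q(z):=\operatorname{dist}^2(P(z),Y_\pm)=L^2+(\mu+1)z^2+O(z^4).$$
A step with weights $\frac12$ on $Y_+$ and $Y_-$ maps $P(z)$ to $P(k(z))$, where
$$k(z)=z-Q'(z)/2=-\mu z+O(z^3).$$
Let $z_1=k(z_0)$, $z_2=k(z_1)$, $P_j=P(z_j)$ and $E_j=Q(z_j)-(z_j-z_0)^2$. Expansion gives
$$E_2-E_0=(\mu^2-1)(\mu^3+\mu+2)z_0^2+O(z_0^4),$$
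$$E_2-E_1=\{(\mu^2-1)(\mu^3+1)+(\mu+1)^2\}z_0^2+O(z_0^4).$$
So we can fix a small $z_0>0$ and a number $E$ such that the $P_j$ are distinct and
$$\max(E_0,E_1)<E<E_2<\gamma.$$
Also fix a point $Y_\infty$ with $\operatorname{dist}^2(P_j,Y_\infty)>\gamma+\operatorname{dist}^2(P_j,P_0)$ for $j=0,1,2$.

Next, we place the samples. Put $X_1=P_0$, put $\lceil e^{E/2\sigma^2}\rceil$ samples at each of $Y_\pm$, and put the rest at $Y_\infty$. This is possible for large $n$ because $E<\gamma$. At $P_j$, the total weights of $Y_+$ and $Y_-$ are equal. The ratio of each to $w_1$ is $e^{(E-E_j)/2\sigma^2}$, up to a factor of at most two. The total weight of $Y_\infty$ is exponentially smaller than $w_1$.

Hence there are a constant $c>0$ and a ball $U$ about $P_2$, both independent of $n$, such that the following estimates hold with $\epsilon=e^{-c/\sigma^2}$.

1. At $P_0$ and $P_1$, the weights of $Y_\pm$ are $\frac12+O(\epsilon)$. So $\operatorname{dist}(T(P_0),P_1)$ and $\operatorname{dist}(T(P_1),P_2)$ are $O(\epsilon)$.
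2. By (7), $\|\mathrm dT\|=O(\sigma^{-2})$ on any fixed compact set.
3. On $U$, we have $1-w_1=O(\epsilon)$. By (7), the field $m-Z_1=\sum_{i\ne1}w_i(Z_i-Z_1)$ has size $O(\epsilon)$ and derivative $O(\sigma^{-2}\epsilon)$. The map $X\mapsto\exp_X(Z_1)=P_0$ is constant. So $\operatorname{dist}(T(X),P_0)=O(\epsilon)$ and $\|\mathrm dT\|=O(\sigma^{-2}\epsilon)$ on $U$.

Let $U_0$ be the closed ball of radius $\sqrt\epsilon$ about $P_0$. By the first two estimates, $T(U_0)$ and $T^2(U_0)$ lie within $O(\sigma^{-4}\sqrt\epsilon)$ of $P_1$ and $P_2$, respectively. For large $n$, the three sets are disjoint and $T^2(U_0)\subset U$. By the third estimate, $T^3$ maps $U_0$ into its interior, and on $U_0$,
$$\|\mathrm dT^3\|=O(\sigma^{-6}\epsilon)<\tfrac12.$$
Since $U_0$ is geodesically convex, $T^3$ is a contraction of $U_0$. Its fixed point has period exactly three under $T$, and its orbit attracts the sequence started at $X_1$. For fixed $n$, all these strict inclusions and inequalities persist under small perturbations of the samples. □
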